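\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{requirement}{Requirement}
\newtheorem*{result*}{Result}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PR}{\mathsf{P}}

\title{A Short Proof of the $T^{3/4}$ Regret Rate\\ for Bandits with Monotone Arm Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In some bandit problems the learner may raise the action but may never lower it. For a Lipschitz and quasiconcave objective, Chen (2021) and Jia, Li and Ravi (2021) showed that the optimal regret is then $\tilde\Theta(T^{3/4})$. We give short, self-contained proofs of Chen's upper and lower bounds, under the same hypotheses and with better constants. The main simplification is in the lower bound. We show that it follows from the classical needle-in-a-haystack instances once a single function is added to them. The proof uses no stopping time, sequential test or information-theoretic inequality.
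\end{abstract}

\section{Introduction}\label{sec:intro}
In a continuum-armed bandit, a learner picks arms $X_1,\dots,X_T\in[0,1]$ and sees a noisy value of an unknown function $f$ at each of them. For Lipschitz $f$, the best possible regret is $\tilde\Theta(T^{2/3})$ \cite{kleinberg2004}. The algorithms that attain it return freely to arms they have tried before. A seller who has promised never to cut the price cannot do so, and neither can a clinical trial that only escalates the dose. These applications led Chen \cite{chen2021} to impose $X_1\le\dots\le X_T$. His main result is that, for quasiconcave $f$, the optimal regret becomes $\tilde\Theta(T^{3/4})$. This paper gives a simpler proof of that result.

\textbf{Main results}. The result has two halves, Theorems~2 and~3 of \cite{chen2021}. We prove both for every $T\ge16$, as in the original. Here $c$ is the Lipschitz constant and $\sigma$ is the noise level.
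\begin{result*}
Chen's algorithm, with his parameters, has regret at most $(3c+5+5\sigma\sqrt{\log T})\,T^{3/4}$.
\end{result*}
The original bound is $(3c+\frac{11}{2}+4\sqrt3\,\sigma\sqrt{\log T})\,T^{3/4}$. Our proof of this half is a shortened form of Chen's. For the harder half we take a different route.
\begin{result*}
For $c=\sigma=1$, every policy with increasing arms has worst-case regret more than $T^{3/4}/8$.
\end{result*}
The original constant is $1/32$. The idea is as follows. A monotone policy with worst-case regret $R$ can spend only $2R$ pulls, on average, on a flat left half of $[0,1]$, because the right half might be much better. With so few pulls it overlooks a hump of height about $R^{-1/3}$ in the left half. Hence $R\gtrsim TR^{-1/3}$, that is, $R\gtrsim T^{3/4}$.

\textbf{Related literature}.
The closest work is \cite{chen2021}. Its lower bound uses tent functions that rise along a common line and peak at different points. Two such tents are close near the earlier peak but can be far apart beyond it, so a complete run may tell them apart easily. The proof therefore stops the run when it leaves a short interval, decomposes the Kullback--Leibler (KL) divergence of the stopped laws over the values of the stopping time, and applies Pinsker's inequality. The two functions that we compare are \emph{equal} outside one short interval. We can thus compare complete runs, and nothing has to be stopped. Table~\ref{tab:compare} lists the differences.

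\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of the lower bound.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & Chen \cite{chen2021} & This paper\\
\midrule
Functions compared & two tents & zero and one hump\\
Data compared & run up to a stopping time & complete run\\
Tools for the comparison & stopped KL divergence, Pinsker & $e^u\ge1+u$, one second moment\\
Bound for $T\ge16$ & $T^{3/4}/32$ & $T^{3/4}/8$\\
\bottomrule
\end{tabular}
\end{table}

Jia, Li and Ravi \cite{jia2021} found the same rate independently in a model of markdown pricing; see also the account in \cite{jia2023}. As we recall it (we have not rechecked their manuscript), their lower bound rests on a Wald--Wolfowitz-type bound for the expected length of a sequential test, so it too works with stopped experiments. Better rates hold for parametric families \cite{jia2023} and under stronger curvature assumptions \cite{salem2021}.

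Several of our ingredients are borrowed. Hump instances are standard for Lipschitz bandits \cite{kleinberg2004,kleinberg2008}; see \cite[Chapter~4]{slivkins2019}. Comparing a flat instance with one that hides a slightly better arm goes back to \cite{auer2002}. Chen observed that the time a monotone policy spends in an initial segment depends only on the values of $f$ there. He also used an instance with a late peak, and the pigeonhole principle, to find a rarely sampled interval. Our contribution is to make that initial segment flat. This separates the use of monotonicity from the statistical comparison, and reduces the latter to the classical one.

\textbf{Notations.} We write $\E_f$ for expectation when the objective is $f$, and $\E_0$ when it is identically zero. We let $u_+=\max\{u,0\}$. Logarithms are natural.

\section{Problem Setup}\label{sec:setup}
We use the model of \cite{chen2021}. An instance consists of a function $f:[0,1]\to[0,1]$ and, for each arm $x$, a reward distribution with mean $f(x)$. In period $t=1,\dots,T$, a policy $\pi$ selects $X_t$ as a measurable function of the past rewards $Z_1,\dots,Z_{t-1}$ and of a random seed $U$, whose law does not depend on the instance. It then receives a fresh draw $Z_t$ from the distribution of arm $X_t$. The policy may depend on $T$. Instances satisfy three conditions.

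\begin{assumption}\label{asp:lip}
$|f(x)-f(y)|\le c|x-y|$ for all $x,y\in[0,1]$.
\end{assumption}
\begin{assumption}\label{asp:subg}
The reward $Z$ of any arm $x$ satisfies $\E[e^{\lambda(Z-f(x))}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
\end{assumption}
\begin{assumption}\label{asp:qc}
$f$ is quasiconcave: $f(y)\ge\min\{f(x),f(z)\}$ whenever $x\le y\le z$.
\end{assumption}

The worst-case regret of $\pi$ is
\[
R_\pi(T)=\sup\ \E_f\Big[\sum_{t=1}^T\big(\max f-f(X_t)\big)\Big],
\]
where the supremum runs over all such instances. Policies are restricted as follows.

\begin{requirement}[Increasing Arms]\label{rqm:inc}
On every instance, $X_1\le X_2\le\dots\le X_T$ with probability one.
\end{requirement}

Without Assumption~\ref{asp:qc}, this requirement forces linear regret \cite[Proposition~1]{chen2021}. We do not use that fact.

\section{The Algorithm and Its Regret}\label{sec:alg}
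Algorithm~\ref{alg:main} is the algorithm of \cite{chen2021}. It climbs the grid $x_k=k/K$ and settles at the first arm that looks clearly worse than an earlier one. We make explicit that it also settles on reaching the end of the grid. It satisfies Requirement~\ref{rqm:inc} by construction.

\begin{algorithm}[ht]
\caption{Escalate, then settle \cite{chen2021}}\label{alg:main}
\begin{algorithmic}
\State Given $K$, $m$ and $\sigma$, set $w=\sigma\sqrt{2\log(m)/m}$
\For{$k=0,1,\dots,K$}
  \State Pull $x_k=k/K$ for $m$ periods and let $\bar Z_k$ be the average reward
  \If{$k=K$, or $\bar Z_k+w<\bar Z_i-w$ for some $i<k$}
    \State Pull $x_k$ in all remaining periods and halt
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $T\ge16$, $K=\lfloor T^{1/4}\rfloor$ and $m=\lfloor T^{1/2}\rfloor$. Under Assumptions~\ref{asp:lip}--\ref{asp:qc}, Algorithm~\ref{alg:main} has
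\[
R_\pi(T)\le\big(3c+5+5\sigma\sqrt{\log T}\big)\,T^{3/4}.
\]
\end{theorem}

The proof is in Appendix~\ref{sec:proofs}. As in \cite{chen2021}, we work on the event that all averages are accurate, where settling at $x_k$ means that the peak has been reached. We then compare $x_{k-1}$, at which the algorithm did not settle, directly with the grid point just left of the peak. This one comparison replaces the separate discretization step and the detour through the historically best arm in the original proof.

\section{Lower Bound on the Regret}\label{sec:lower}
The lower bound in \cite{chen2021} is proved with Gaussian noise of variance one, so that $\sigma=1$. We use the same noise.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $T\ge16$ and $c=\sigma=1$. Under Assumptions~\ref{asp:lip}--\ref{asp:qc}, every policy $\pi$ that meets Requirement~\ref{rqm:inc} has
\[
R_\pi(T)>\tfrac18\,T^{3/4}.
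\]
\end{theorem}

Chen points out that the classical humps do not give this rate on their own. They do give it together with the ramp $r(x)=(x-\frac12)_+$. Figure~\ref{fig:instances} shows the three functions that appear in the proof.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=3.3]
\foreach \s in {0,1.35,2.7}{
  \draw[gray] (\s,0.55)--(\s,0)--({\s+1},0);
  \node[below] at (\s,0) {\small $0$};
  \node[below] at ({\s+0.5},0) {\small $1/2$};
  \node[below] at ({\s+1},0) {\small $1$};
}
\draw[very thick,red] (0,0)--(0.5,0)--(1,0.5);
\draw[very thick] (1.35,0)--(2.35,0);
\draw[very thick,blue] (2.7,0)--(2.825,0)--(2.8875,0.0625)--(2.95,0)--(3.7,0);
\node[below] at (2.8875,0) {\small $I$};
\end{tikzpicture}
\caption{The ramp $r$ (left), the zero function (middle) and a hump $g$ on an interval $I$ (right).}
\label{fig:instances}
\end{figure}

The proof, given in Appendix~\ref{sec:proofs}, moves through the figure from left to right. Pulls in $[0,\frac12]$ are expensive under the ramp, so a good policy makes few of them. By monotonicity it makes equally few under the zero function, and some short interval $I$ is barely sampled. A hump on $I$ then changes the law of the run very little, so the policy spends most of its time away from the hump. Only the passage from the ramp to the zero function uses Requirement~\ref{rqm:inc}.

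\section{Conclusion}\label{sec:conclusion}
The rates $T^{2/3}$ and $T^{3/4}$ come from the same fact: $n$ pulls cannot locate a hump much lower than $n^{-1/3}$. An unconstrained learner may search with $n=T$ pulls, which gives the bound $T\cdot T^{-1/3}$. A monotone learner must finish searching the left half before it sees the right half. Its search budget is therefore of the order of its own regret $R$, which gives $R\gtrsim T\cdot R^{-1/3}$. As in \cite{chen2021}, the two theorems differ by a factor of order $\sqrt{\log T}$. We do not close this gap.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $T\ge16$,
\begin{equation}\label{eq:round}
K\ge\tfrac23T^{1/4},\qquad K+1\le\tfrac32T^{1/4},\qquad \tfrac34T^{1/2}\le m\le T^{1/2}.
\end{equation}
In particular $(K+1)m\le T$, so the algorithm settles at some random index $k\ge1$. Let $G$ be the event that $|\bar Z_j-f(x_j)|\le w$ for every visited arm $x_j$. Given that an arm is reached, its $m$ rewards are independent, and the Chernoff bound shows that it violates this inequality with probability at most $2e^{-mw^2/(2\sigma^2)}=2/m$. Hence $\PR(G^c)\le2(K+1)/m$.

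Assume $G$, and let $x^*$ maximize $f$. We claim that $x^*\le x_k$. This is clear if $k=K$. Otherwise, for some $i<k$,
\[
f(x_k)\le\bar Z_k+w<\bar Z_i-w\le f(x_i)\le f(x^*),
\]
and quasiconcavity rules out $x_i<x_k<x^*$. So $x^*\in[x_j,x_{j+1}]$ for some $j\le k-1$. The algorithm did not settle at $k-1$, so $\bar Z_j-\bar Z_{k-1}\le2w$ (trivially so if $j=k-1$). By the Lipschitz condition and $G$,
\[
f(x^*)-f(x_k)\le\frac{2c}{K}+f(x_j)-f(x_{k-1})\le\frac{2c}{K}+4w .
\]
At most $Km$ pulls go to arms other than $x_k$, and no pull costs more than $1$. Using \eqref{eq:round},
\[
R_\pi(T)\le Km+T\Big(\frac{2(K+1)}{m}+\frac{2c}{K}+4w\Big)
\le\Big(1+4+3c+\frac{8}{\sqrt3}\,\sigma\sqrt{\log T}\Big)T^{3/4}.
\]
Finally, $8/\sqrt3<5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Z_t=f(X_t)+\xi_t$, where the $\xi_t$ are standard normal and independent of each other and of $U$. Put $K=\lceil T^{1/4}\rceil\le\frac32T^{1/4}$ and $h=1/(4K)$. Suppose that $R:=R_\pi(T)\le T^{3/4}/8$. The three functions $0$, $r$ and $g$ used below are $1$-Lipschitz and quasiconcave, with values in $[0,1]$.

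\emph{Step 1: a rarely sampled interval.}
Let $N$ be the number of pulls in $[0,\frac12]$. Run $\pi$ on the zero function and on $r(x)=(x-\frac12)_+$, with the same seed and the same noise. The two runs coincide until they select an arm above $\frac12$, and by Requirement~\ref{rqm:inc} neither comes back. So they have the same $N$. Under $r$ each of these $N$ pulls costs $\frac12$, whence
\[
\E_0[N]=\E_r[N]\le2R.
\]
Split $[0,\frac12]$ into $K$ intervals of length $2h$. For one of them, $I$, the number $N_I$ of pulls in $I$ has mean $n:=\E_0[N_I]\le2R/K\le\sqrt T/4$. Thus
\begin{equation}\label{eq:budget}
n\le T/16\qquad\text{and}\qquad h^2n\le1/64.
\end{equation}

\emph{Step 2: a hump on that interval.}
Let $g(x)=(h-|x-a|)_+$, where $a$ is the midpoint of $I$. Given $U$, each $X_t$ is a function of the earlier rewards, and under an objective $f$ the rewards have joint density $\prod_t(2\pi)^{-1/2}e^{-(Z_t-f(X_t))^2/2}$. So the likelihood ratio of the run under $g$ to the run under $0$ is $e^L$, where
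\[
L=\sum_{t=1}^Tg(X_t)Z_t-\frac12\sum_{t=1}^Tg(X_t)^2 .
\]
Under the zero function, $Z_t=\xi_t$ is independent of $(U,Z_1,\dots,Z_{t-1})$. The terms of the first sum are then orthogonal, and that sum has second moment $\E_0[\sum_tg(X_t)^2]\le h^2n$. By Cauchy--Schwarz and \eqref{eq:budget},
\[
\E_0|L|\le\sqrt{h^2n}+\tfrac12h^2n\le\tfrac18+\tfrac1{128}.
\]
Under $g$, every pull outside $I$ costs $h$. Since $e^L\ge1-|L|$ and $0\le T-N_I\le T$,
\begin{align*}
R&\ge h\,\E_g[T-N_I]=h\,\E_0\big[(T-N_I)e^L\big]\ge h\big(T-n-T\,\E_0|L|\big)\\
&\ge hT\big(1-\tfrac1{16}-\tfrac18-\tfrac1{128}\big)>\tfrac34hT .
\end{align*}
As $hT\ge T^{3/4}/6$, this gives $R>T^{3/4}/8$, a contradiction.
\end{proof}

\begin{remark*}
The same proof gives $R_\pi(T)>\frac18c^{1/4}\sigma^{1/2}T^{3/4}$ whenever $c\ge1$, $\sigma>0$ and $T\ge16c\sigma^2$. (We recall the factor $c^{1/4}$ from \cite{jia2021}.) Put $\kappa=(c^3T/\sigma^2)^{1/4}\ge2c$, so that the claimed bound is $cT/(8\kappa)$. Use noise of variance $\sigma^2$, $K=\lceil\kappa\rceil$ intervals, $h=c/(4K)\le\frac18$ and $g(x)=(h-c|x-a|)_+$. Then $L$ is divided by $\sigma^2$, and $h^2n/\sigma^2$ takes the place of $h^2n$. If $R\le cT/(8\kappa)$, Step~1 gives $n\le cT/(4\kappa^2)\le T/16$ and $h^2n/\sigma^2\le1/64$. Step~2 then gives $R>\frac34hT\ge cT/(8\kappa)$, again a contradiction.
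\end{remark*}

\end{document}
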